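\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{times}

\newcommand{\by}{{\bf y}}
\newcommand{\cN}{{\cal N}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\bf E}}
\renewcommand{\Pr}{{\bf Pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{1ex}{1.5ex}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\title{A sign-flip proof that model-dependent bounds \\
fail for least-norm interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bartlett and Long proved that a bound on the excess risk of the
least-norm interpolant, if it is computed from the learned model, the
sample size and the confidence alone, must sometimes exceed a constant
while the excess risk tends to zero.  We give a one-page proof.
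Negating the training examples that have negative labels leaves the
interpolant unchanged, but produces a sample from a distribution on
which its excess risk is at least a constant.  The argument also
strengthens the theorem: the bound may depend arbitrarily on the sample
size, and it exceeds a constant at every sample size, with probability
at least $1-\delta$.
\end{abstract}

\section{Introduction}

A model can fit noisy training data exactly and still predict well.
This was observed for deep networks~\citep{zhang}, and it can be proved
for the least-norm interpolant in linear regression~\citep{bllt}.  The
guarantees for linear regression are expressed through the distribution
of the data, which the learner does not know.  Could the learner instead
certify a small excess risk by inspecting the model that it has learned?

\citet{bl} showed that it cannot.  They constructed a problem on which
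the interpolant succeeds and another on which it fails, in such a way
that the learned models look alike.  A bound that is valid for the second
problem is then loose for the first.  Their second problem has a random
finite support, and they relate the two by Poissonizing the sample size
and merging repeated patterns.  Since this changes the number of
examples, they assume that the bound does not grow quickly with the
sample size, and their conclusion covers most sample sizes.  They also
need to show that the random distribution is likely to be sub-Gaussian,
and they use the main theorem of \citet{bllt} for the first problem.  We
know of no other proof of their theorem.  \citet{koehler} pointed out
that the bounds it excludes have no access to the noise level, and
\citet{gastpar} proved related impossibility results for realizable
problems on finite domains.

Changes of sign have been used before to exhibit failures of two-sided
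uniform convergence \citep{nk,ndr,zss}.  In those arguments, negating
part of each example preserves the distribution and changes the learned
model.  We need the opposite effect, and get it by multiplying the whole
example by the sign of its label, a normalization familiar from the
analysis of the perceptron.  Closer in spirit is the observation of
\citet{shamir} that one interpolant solves several learning problems at
once, so that benign overfitting in one of them can rule it out in
another.  He used this to prove inconsistency for generalized linear
models and for losses other than the square loss.

In this paper, we keep Bartlett and Long's plan of comparing two
problems, and carry it out with two explicit product distributions and a
single sample size.  The proof uses only Hoeffding's lemma, Markov's
inequality and the rotation invariance of the Gaussian distribution.

The idea is that the examples $(x,y)$ and $(-x,-y)$ impose the same
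constraint on a linear function.  When the patterns are symmetric and
independent of the labels, the interpolant therefore cannot reveal
whether the labels were uniform on $[-1,1]$ or uniform on $[0,1]$.  In
high dimension, its predictions are close to $0$.  This is the right
prediction in the first case, but in the second the right prediction is
$1/2$.

\section{Preliminaries and main results}

The definitions are those of \citet{bl}.  For a distribution $P$ over
examples $(x,y)\in\R^d\times\R$, where $\R^d$ is viewed as a subspace of
$\ell_2$, write $R_P(h)=\E[(y-h(x))^2]$ for the {\em risk} of $h$, and
$R_P^*$ for the least risk of any measurable function.  The
{\em excess risk} is then
\begin{equation}
\label{e:excess}
R_P(h)-R_P^*=\E\big[(h(x)-\E[y\mid x])^2\big].
\end{equation}
We say that $P$ has {\em unit scale} if $z=(x,y)\sim P$ satisfies
$\E[\exp(u\cdot(z-\E z))]\le\exp(\|u\|^2/2)$ for every $u\in\R^{d+1}$.
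If, in addition, $x$ is Gaussian and $y$ has a continuous distribution
given $x$, then $P$ is {\em innocuous}.

The {\em least-norm interpolant} $h$ of a sample
$S=((x_1,y_1),\ldots,(x_n,y_n))$ is the shortest $\theta\in\R^d$ with
$\theta\cdot x_i=y_i$ for all $i$.  We identify it with the function
$x\mapsto\theta\cdot x$.  In every sample below, the patterns are almost
surely linearly independent, so $h$ exists and is unique.

A positive function $\eps(h,n,\delta)$ is {\em valid for $P$} if, for all
$n$ and $\delta$,
\[
\Pr_{S\sim P^n}\big[R_P(h)-R_P^*\le\eps(h,n,\delta)\big]\ge1-\delta .
\]
It is a {\em uniform model-dependent bound for unit-scale distributions}
if it is valid for every $P$ of unit scale.  It is
{\em bounded-antimonotonic} if there is a $c\ge1$ with
$\eps(h,n_2,\delta)\le c\,\eps(h,n_1,\delta)$ whenever
$n_2/2\le n_1\le n_2$.  Finally, a set of natural numbers is
{\em strongly $\beta$-dense beyond $n_0$} if it contains at least a
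fraction $\beta$ of each block $\{s^2,\ldots,(s+1)^2-1\}$ with
$s^2\ge n_0$.

Here is the theorem to be proved.

\begin{theorem}[\citealp{bl}]
\label{t:bl}
For every bounded-antimonotonic uniform model-dependent bound $\eps$ for
unit-scale distributions, there are constants $c_0,\ldots,c_4>0$ and
innocuous distributions $P_1,P_2,\ldots$ with the following properties
for each $\delta\in(0,c_1)$.
\begin{enumerate}
\item[(a)] For all large enough $n$,
$\Pr_{S\sim P_n^n}[R_{P_n}(h)-R_{P_n}^*\le c_0/\sqrt n]\ge1-\delta$.
\item[(b)] The set of $n$ for which
$\Pr_{S\sim P_n^n}[\eps(h,n,\delta)>c_2]\ge1/2$ is strongly
$\big(1-\frac{c_3}{\log(1/\delta)}\big)$-dense beyond
$c_4\log(1/\delta)$.
\end{enumerate}
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}
\label{t:main}
For $n\ge1$, let $d=n^2+n-1$, and let $P_n$ be the distribution under
which $x\sim\cN(0,I_d)$ and, independently, $y$ is uniform on $[-1,1]$.
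Then $P_n$ is innocuous and
\begin{equation}
\label{e:good}
\Pr_{S\sim P_n^n}\big[R_{P_n}(h)-R_{P_n}^*\le4/n\big]\ge1-e^{-n^2/4},
\end{equation}
while every uniform model-dependent bound $\eps$ for unit-scale
distributions satisfies, for all $\delta\in(0,1)$,
\begin{equation}
\label{e:big}
\Pr_{S\sim P_n^n}\big[\eps(h,n,\delta)\ge1/4\big]\ge1-\delta .
\end{equation}
\end{theorem}

Theorem~\ref{t:bl} follows with $c_0=4$, $c_1=1/2$, $c_2=1/5$ and
$c_3=c_4=1$.  Indeed, (\ref{e:good}) gives (a) once
$n^2\ge4\log(1/\delta)$, and (\ref{e:big}) shows that the set in (b)
contains every $n\ge1$.  Since $R_{P_n}^*=1/3$ for all $n$, the
interpolant is fitting a constant level of noise, as it is in the
original construction.

\section{Proof of Theorem~\protect\ref{t:main}}
\label{s:proof}

We compare $P_n$ with the distribution $Q_n$ under which
$x\sim\cN(0,I_d)$ and, independently, $y$ is uniform on $[0,1]$.

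Hoeffding's lemma~\citep{hoeffding} says that a random variable $y$ with
values in $[-1,1]$ has $\E[e^{v(y-\E y)}]\le e^{v^2/2}$ for all $v\in\R$.
Multiplying by $\E[e^{u\cdot x}]=e^{\|u\|^2/2}$ shows that $P_n$ and
$Q_n$ have unit scale, so both are innocuous.  The conditional mean of
$y$ is $0$ under $P_n$ and $1/2$ under $Q_n$.  Hence, by
(\ref{e:excess}), every $\theta\in\R^d$ has
\begin{equation}
\label{e:two}
R_{P_n}(\theta)-R_{P_n}^*=\|\theta\|^2,
\qquad
R_{Q_n}(\theta)-R_{Q_n}^*=\|\theta\|^2+\frac14 .
\end{equation}

\begin{lemma}
\label{l:flip}
The least-norm interpolant has the same distribution for $S\sim P_n^n$
as for $S\sim Q_n^n$.
\end{lemma}
\begin{proof}
Draw $S\sim P_n^n$, and replace each example $(x,y)$ that has $y<0$ by
$(-x,-y)$.  The new label $|y|$ is uniform on $[0,1]$ and, given $y$, the
new pattern is still $\cN(0,I_d)$.  So the new sample has distribution
$Q_n^n$.  It has the same interpolant as $S$, because
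$\theta\cdot(-x)=-y$ if and only if $\theta\cdot x=y$.
\end{proof}

Since $\eps$ is valid for $Q_n$, (\ref{e:two}) implies that
$\Pr_{S\sim Q_n^n}[\eps(h,n,\delta)\ge1/4]\ge1-\delta$.  This event
depends on $S$ only through $h$, so Lemma~\ref{l:flip} gives
(\ref{e:big}).

It remains to show that $\|h\|$ is small.  The next lemma is a form of a
classical fact about Wishart matrices
\citep[see][Section~3.2]{muirhead}; we include a proof.

\begin{lemma}
\label{l:norm}
Let $x_1,\ldots,x_n$ be independent draws from $\cN(0,I_d)$, where
$d\ge n$, and fix the labels $\by=(y_1,\ldots,y_n)$.  Then
$\|h\|^2=\|\by\|^2/K$, where $K$ is chi-squared with $d-n+1$ degrees of
freedom.
\end{lemma}
\begin{proof}
Write the constraints as $X\theta=\by$, and multiply both sides by an
orthogonal matrix $O$ with $O\by=(\|\by\|,0,\ldots,0)$.  The rows
$z_1,\ldots,z_n$ of $OX$ are again independent draws from $\cN(0,I_d)$.
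The constraints now say that $\theta$ lies in
$W=\{z_2,\ldots,z_n\}^\perp$ and that $\theta\cdot r=\|\by\|$, where $r$
is the projection of $z_1$ onto $W$.  The shortest such $\theta$ is
$\|\by\|\,r/\|r\|^2$.  Since $W$ is independent of $z_1$ and almost
surely has dimension $d-n+1$, we may take $K=\|r\|^2$.
\end{proof}

For $S\sim P_n^n$, condition on the labels and apply Lemma~\ref{l:norm}.
By (\ref{e:two}), the excess risk is $\|\by\|^2/K\le n/K$, where $K$ has
$n^2$ degrees of freedom.  Markov's inequality gives
\[
\Pr[K<n^2/4]\le e^{n^2/4}\,\E[e^{-K}]=e^{n^2/4}\,3^{-n^2/2}\le e^{-n^2/4}.
\]
This proves (\ref{e:good}), and with it Theorems~\ref{t:main}
and~\ref{t:bl}. \qed

\appendix

\section{Bounds that assume a linear model}

This appendix is not needed for Theorem~\ref{t:bl}.  The construction of
Section~\ref{s:proof} differs from that of \citet{bl} in two ways that
the theorem does not mention.  Our $P_n$ is isotropic in $x$ and carries
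no signal, and the regression function of our $Q_n$ is a nonzero constant
rather than a linear function.  The following result shows that the
looseness of the bound depends on neither feature.

Its proof compares a noisy Gaussian problem with a noise-free one.  This
idea is taken from \citet[Theorem~3 of the arXiv version]{kv}, who showed
that, with unrestricted covariance, telling noise-free linear labels from
pure noise requires $\Omega(d)$ examples.  As we recall it, their proof
also uses a Gaussian confined to a random hyperplane.  Here only the span
of the sample matters, which makes the comparison exact.

\begin{theorem}
\label{t:linear}
Suppose that $\eps$ is valid for every centered, jointly Gaussian
distribution of unit scale.  Let $P=\cN(0,\Gamma)$ on $\R^d\times\R$,
with $0\prec\Gamma\preceq I$.  Then, for all $n\le d$ and
$\delta\in(0,1)$,
\[
\Pr_{S\sim P^n}\big[\eps(h,n,\delta)\ge R_P(h)/2\big]
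\ge1-\delta-\frac{2}{d+1-n}.
\]
\end{theorem}
\begin{proof}
Let $m=d+1$ and $A=\Gamma^{1/2}$.  Let $u_1,\ldots,u_m$ be a uniformly
random orthonormal basis of $\R^m$, and put
\[
V=\mathrm{span}(u_1,\ldots,u_n),
\qquad
Q=\cN\big(0,\,A(I-u_mu_m^\top)A\big).
\]
The covariance of $Q$ is at most $\Gamma$, so $Q$ has unit scale.  It is
supported on the hyperplane orthogonal to $A^{-1}u_m$, a vector whose
last coordinate is almost surely nonzero.  So, under $Q$, the label is a
linear function of the pattern, and $R_Q^*=0$.

The interpolation constraints say that $(\theta,-1)$ is orthogonal to the
span of the examples, so the least-norm interpolant is a function of that
span.  Let $h$ be the interpolant for the span $AV$.  By rotation
invariance, $n$ independent standard Gaussian vectors in $\R^m$, or in
$u_m^\perp$, span a uniformly random $n$-dimensional subspace of that
space.  Therefore $AV$ is distributed as the span of a sample from $P^n$
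and, conditioned on $u_m$, as the span of a sample from $Q^n$.  Thus $h$
is distributed as the interpolant in the theorem and, with $w=A(h,-1)$,
validity for $Q$ implies that
\[
\eps(h,n,\delta)\ge R_Q(h)=\|w\|^2-(w\cdot u_m)^2
\]
with probability at least $1-\delta$.

The nonzero vector $w$ is determined by $u_1,\ldots,u_n$.  Given these,
the orthonormal vectors $u_{n+1},\ldots,u_m$ are identically distributed,
so Bessel's inequality gives $\E[(w\cdot u_m)^2/\|w\|^2]\le1/(m-n)$.  By
Markov's inequality, $(w\cdot u_m)^2\le\|w\|^2/2$ except with probability
$2/(m-n)$.  Since $\|w\|^2=R_P(h)$, a union bound finishes the proof.
\end{proof}

For example, take $\Gamma=I$ and $d=n^2+n-1$.  Then $P$ is innocuous and
$R_P(h)=1+\|h\|^2$, so $\eps(h,n,\delta)\ge1/2$ with probability at least
$1-\delta-2/n^2$.  This exceeds $1/2$ when $\delta<1/4$ and $n\ge3$.  On
the other hand, Lemma~\ref{l:norm} and the law of large numbers show that
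$n(R_P(h)-R_P^*)\to1$ in probability.  So the conclusions of
Theorem~\ref{t:bl} hold even for bounds that are only required to be
valid for Gaussian linear models.

\end{document}
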